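# ASYMPTOTICALLY SHARP SPARSITY THRESHOLDS FOR DICTIONARIES WITH A FORBIDDEN PATTERN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We strengthen the theorems of Gribonval and Nielsen on sparse representations in incoherent dictionaries. Fix a graph $F$ of chromatic number $L+1$. Consider the dictionaries of coherence at most $\mu$ whose obtuse pairs of atoms form no copy of $F$, whatever signs or phases the atoms are given. For $L\ge2$ and every $0\le\tau\le1$, we prove that the worst-case sparsity threshold of $\ell^\tau$ minimization in this class, over all dimensions, is $(c+o(1))/\mu$ as $\mu\to0$. Here $c$ is the value of an explicit program in $2L$ variables. The same constant is sharp for unions of $L$ orthonormal bases, and for fixed $\tau$ it equals $1/2+(1+\sqrt{1-\tau^2})/(4L)+O(L^{-2})$. For bipartite $F$ the threshold grows faster than $1/\mu$, and for $F=\mathsf K_{2,t+1}$ it is $(1+o(1))/(2t\mu^2)$. We also treat patterns that are weak rather than absent, and give a nonasymptotic condition for arbitrary dictionaries that contains the classical one.

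## 1. INTRODUCTION

Let $\mathcal H$ be $\mathbb R^N$ or $\mathbb C^N$. A **dictionary** is a matrix $\mathbf D=[g_1,\dots,g_K]$ whose columns, the atoms, have unit norm and span $\mathcal H$. If $K>N$, a signal $y$ has many representations, and one looks for a sparse one by solving

$$\text{minimize}\quad\sum_i|\alpha_i|^\tau\quad\text{subject to } y=\mathbf D\alpha, \tag{1}$$

where $0\le\tau\le1$ and $0^0=0$. The choice $\tau=0$ asks for the sparsest representation, and $\tau=1$ is Basis Pursuit.

Following work on pairs of bases [3, 4], Gribonval and Nielsen [1, 2] and Donoho and Elad [5] gave a guarantee for every dictionary of coherence $M$: a representation with fewer than $(1+1/M)/2$ terms is the unique solution of both problems. For small $M$, larger thresholds are known when the dictionary splits into a few orthonormal bases [1, 2], or into a few families of smaller coherence [6, 7].

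We show that no splitting is needed. It is enough that one fixed graph $F$ be missing from the pattern of strongly obtuse pairs of atoms. As the coherence bound tends to zero, the worst-case threshold then depends on $F$, to order $1/M$, only through its chromatic number. This is an analogue of the Erdős–Stone theorem [8]. We determine the constant for every $\tau\in[0,1]$. For $0<\tau<1$ it is new, to our knowledge, even for two orthonormal bases.

Section 2 sets up the definitions and Section 3 proves the main theorem. Section 4 gives an explicit bound for arbitrary dictionaries, and a threshold of order $1/M^2$ when $\mathsf K_{2,t+1}$ is forbidden. Section 5 evaluates the constants and applies them to unions of bases.

## 2. NOTATIONS

Coefficients lie in the scalar field of $\mathcal H$. The **coherence** is $M(\mathbf D)=\max_{i\ne j}|\langle g_i,g_j\rangle|$, and the **spark** $Z(\mathbf D)$ is the least number of linearly dependent atoms.

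The **threshold** $k_\tau(\mathbf D)$ is the least cardinality of a set $S$ for which some nonzero $x\in\mathrm{Ker}(\mathbf D)$ satisfies

$$\sum_{i\in S}|x_i|^\tau\ge\sum_{i\notin S}|x_i|^\tau. \tag{2}$$

It is infinite if the kernel is trivial. By [1, Lemma 1], every $\alpha$ with fewer than $k_\tau(\mathbf D)$ nonzero entries is the unique solution of (1) with $y=\mathbf D\alpha$. This guarantee fails at $k_\tau(\mathbf D)$ entries, because $x_S$ and $-x_{S^c}$ represent the same signal. Taking the larger half of the entries of a sparsest kernel vector shows that $k_\tau\le k_0=\lceil Z/2\rceil$. Below $k_\tau$, the $\ell^\tau$ solution is therefore also the unique $\ell^0$ solution.

Let $F$ be a finite graph with at least one edge. The **$F$-coherence** is

$$M_F(\mathbf D)=\max_{\varphi,\,u}\ \min_{vw\in E(F)}\big(-\mathrm{Re}\langle u_vg_{\varphi(v)},u_wg_{\varphi(w)}\rangle\big)_+ , \tag{3}$$

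where $\varphi$ assigns distinct indices to the vertices of $F$ and the $u_v$ are scalars of modulus one. We set $M_F=0$ if $F$ has more than $K$ vertices. For the complete graph $\mathsf K_{r+1}$ we write $M_r$, so that $M=M_1\ge M_2\ge\cdots\ge0$.

The pigeonhole principle gives three examples, in which $m\ge0$.

* **(a)** If $\mathbf D$ is a union of $L$ families, each of coherence at most $m$, then $M_F\le m$ for every $F$ of chromatic number $L+1$.
* **(b)** If $\mathbf D$ is real and all $\langle g_i,g_j\rangle\ge-m$, then $M_2\le m$, because two of any three signs agree.
* **(c)** Suppose that $\mathbf D$ is a union of $L$ families, and that each atom is orthogonal to all but at most $d$ other atoms of its family. Then $M_F=0$ for the complete $(L+1)$-partite graph with parts of size $Ld+1$. The families themselves may have coherence $M$.

Finally, the **worst-case threshold** is

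$$k^*_\tau(F;\mu,m)=\min\{k_\tau(\mathbf D):\ M(\mathbf D)\le\mu,\ M_F(\mathbf D)\le m\},$$

where $\mathbf D$ ranges over real and complex dictionaries of all dimensions.

## 3. MAIN RESULTS

Let $L\ge1$ and $\tau,\delta\in[0,1]$. For $p,q\in[0,\infty)^L$ put $a_l=p_l+q_l$ and $b_l=1-\delta a_l$. Call $(p,q)$ **admissible** if $\sum_la_l=1$, all $b_l>0$, and

$$\sum_{l}(p_l-q_l)\,b_l^{\tau-1}\ge0. \tag{4}$$

Its **cost** is $\sum_lp_l/b_l$. Let $c_L(\tau,\delta)$ be the infimum of the cost over admissible pairs.

Thus $c_1(\tau,\delta)=1/(2(1-\delta))$, which is infinite when $\delta=1$. For $L\ge2$, the choice $p_1=q_2=1/2$ shows that $c_L\le1$. Further values are computed in Section 5.

**Theorem 1** *Fix $\tau,\delta\in[0,1]$ and a graph $F$ of chromatic number $L+1\ge2$. Then*

$$\lim_{\mu\to0}\ \mu\,k^*_\tau\big(F;\mu,(1-\delta)\mu\big)=c_L(\tau,\delta), \tag{5}$$

*and the limit is the same if only real dictionaries are allowed.*

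*For complete graphs with $L\ge2$, the lower bound has no error term. If $\mu>0$, $M(\mathbf D)\le\mu$ and $M_L(\mathbf D)\le m=(1-\delta)\mu$, then*

$$k_\tau(\mathbf D)\ge c_L(\tau,\delta)\,\frac{1+m}{\mu}. \tag{6}$$

The idea is that each kernel vector has its own partition into $L$ classes, which satisfies the inequalities that a splitting of the dictionary would give. We need three lemmas.

For a graph $\Gamma$ on $V$ with positive vertex weights $z_i$, write $z(T)=\sum_{i\in T}z_i$ and let $\mathcal N(i)$ be the neighbourhood of $i$. Let $\kappa_r(\Gamma)$ be the sum of $z_{i_1}\cdots z_{i_r}$ over ordered $r$-tuples of pairwise adjacent vertices. Classes of a partition may be empty.

The first lemma is a weighted, approximate form of the degree majorization argument of Erdős [9].

**Lemma 1** *If $L\ge0$, $\varepsilon\ge0$ and $\kappa_{L+1}(\Gamma)\le\varepsilon^{L+1}$, there is a partition $V=V_0\cup\dots\cup V_L$ with $z(V_0)\le(L+1)\varepsilon$ and*

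$$z(\mathcal N(i))\le z(V)-z(V_l)\qquad(i\in V_l,\ 1\le l\le L).$$

*Proof.* We use induction on $L$. For $L=0$ take $V_0=V$.

For $L\ge1$, call $v$ good if $\kappa_L(\Gamma[\mathcal N(v)])\le\varepsilon^L$, and bad otherwise. Since $\sum_vz_v\kappa_L(\Gamma[\mathcal N(v)])=\kappa_{L+1}(\Gamma)$, the bad vertices have total weight at most $\varepsilon$. If all vertices are bad, take $V_0=V$.

Otherwise choose a good $v$ maximizing $z(\mathcal N(v))$, and put $U=\mathcal N(v)$. The induction hypothesis partitions $U$ into $U_0,V_1,\dots,V_{L-1}$. Let $V_L$ consist of the good vertices outside $U$. Let $V_0$ consist of $U_0$ and the bad vertices outside $U$, so that $z(V_0)\le L\varepsilon+\varepsilon$.

For $i\in V_L$, maximality gives $z(\mathcal N(i))\le z(U)\le z(V)-z(V_L)$. For $i\in V_l$ with $1\le l<L$, we have $z(\mathcal N(i))\le z(U)-z(V_l)+z(V\setminus U)$. ∎

The second lemma is the standard convexity argument of [10], with weights.

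**Lemma 2** *Let $F$ have $f$ vertices and chromatic number $L+1\ge2$. If $\Gamma$ contains no copy of $F$, $z(V)=1$ and all $z_i\le\mu$, then*

$$\kappa_{L+1}(\Gamma)^{f^{L+1}}\le(L+1)f^2\mu.$$

*Proof.* Draw vertices $X_{l,j}$, for $0\le l\le L$ and $1\le j\le f$, independently with law $z$. Let $\psi$ be the indicator that $L+1$ vertices are pairwise adjacent. Then

$$\mathbb E\prod_{j_0,\dots,j_L}\psi(X_{0,j_0},\dots,X_{L,j_L})\ge(\mathbb E\psi)^{f^{L+1}}=\kappa_{L+1}(\Gamma)^{f^{L+1}}.$$

Indeed, taking a product over $f$ independent copies of one variable raises the conditional expectation, given the other variables, to the power $f$. We do this for each $l$ in turn and apply Jensen's inequality each time.

If the product equals one and no group $X_{l,1},\dots,X_{l,f}$ has a repetition, then $\Gamma$ contains a complete $(L+1)$-partite graph with parts of size $f$, and hence $F$. So the expectation is at most the probability of a repetition, which is at most $(L+1)f^2\mu$. ∎

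The third lemma handles the exponent $\tau$.

**Lemma 3** *Let $z$ be positive weights on $V$ with $z(V)=1$. Let $S\subset V$ have $k$ elements and satisfy*

$$\sum_{S}z_i^\tau\ge\sum_{V\setminus S}z_i^\tau,\qquad z(S)\ge\tfrac12. \tag{7}$$

*Let $V_0,\dots,V_L$ be a partition of $V$, with $a_l=z(V_l)$. Suppose that $z_i\le\nu b_l$ on $V_l$, where $1-a_l\le b_l\le1$ and $0<\nu\le1/k$. Then all $b_l\ge1/4$, and there are $p_l\in[0,a_l]$ such that*

$$\sum_{l=0}^L\frac{p_l}{b_l}\le k\nu,\qquad\sum_{l=0}^L(2p_l-a_l)\,b_l^{\tau-1}\ge0.$$

*Proof.* The first claim follows from $1/2\le z(S)\le(1-a_l)+k\nu b_l\le2b_l$.

Put $s_l=\nu|S\cap V_l|$ and $t_l=a_l/b_l$. On $V_l$ write $z_i=\nu b_l\zeta_i$, so that $0<\zeta_i\le1$ and $\nu\sum_{V_l}\zeta_i=t_l$. By (7), the numbers

$$\Delta_l=\nu\,b_l^\tau\Big(\sum_{V_l\cap S}\zeta_i^\tau-\sum_{V_l\setminus S}\zeta_i^\tau\Big)$$

have a nonnegative sum. Using $\zeta^\tau\le2-\zeta$ on $S$ and $\zeta^\tau\ge\zeta$ off $S$ gives

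$$\Delta_l\le b_l^\tau(2s_l-t_l).$$

Using instead $\zeta^\tau\le1-\tau+\tau\zeta$ on $S$, and dropping the other terms, gives

$$\Delta_l\le b_l^\tau\big(t_l+(1-\tau)(s_l-t_l)\big).$$

Apply the first bound when $s_l\le t_l$ and the second otherwise. With $\sigma_l=\min(s_l,t_l)$ and $e=\sum_l(s_l-t_l)_+$, we obtain

$$\sum_lb_l^\tau(2\sigma_l-t_l)\ge-(1-\tau)e.$$

Now increase the $\sigma_l$, keeping $\sigma_l\le t_l$, until either their sum has grown by $e$ or all $\sigma_l=t_l$. In the first case the left side has grown by at least $2\cdot4^{-\tau}e\ge(1-\tau)e$. In the second case it is positive. In both cases it ends up nonnegative, and $\sum_l\sigma_l\le\sum_ls_l=k\nu$. Take $p_l=\sigma_lb_l$. ∎

All our lower bounds start from the following construction. Suppose that $k=k_\tau(\mathbf D)$ is finite. Choose $x$ and $S$ as in (2), with $\|x\|_1=1$ and with $S$ indexing the $k$ largest entries in modulus. Let $V$ be the support of $x$, which contains $S$ by minimality of $k$. Put $z_i=|x_i|$.

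Then (7) holds. Indeed, with $h=\min_Sz_i$, the comparison used in [11] gives

$$z(V\setminus S)\le h^{1-\tau}\sum_{V\setminus S}z_i^\tau\le h^{1-\tau}\sum_Sz_i^\tau\le z(S).$$

For $i,j\in V$ set $\tilde g_i=(x_i/z_i)g_i$ and $W_{ij}=-\mathrm{Re}\langle\tilde g_i,\tilde g_j\rangle$. Since $\sum_jz_j\tilde g_j=0$,

$$z_i=\sum_{j\ne i}W_{ij}z_j\le M(\mathbf D). \tag{8}$$

Let $\Gamma(m)$ be the graph on $V$ that joins distinct $i,j$ when $W_{ij}>m$. By (3), it contains no copy of $F$ if $m\ge M_F(\mathbf D)$. We call these data a **witness** for $\mathbf D$.

*Proof of Theorem 1. Lower bound.* Let $M(\mathbf D)\le\mu$ and $M_F(\mathbf D)\le m=(1-\delta)\mu$, and take a witness. Lemmas 1 and 2, applied to $\Gamma(m)$, give a partition with weights $a_0,\dots,a_L$. Here $a_0\to0$ as $\mu\to0$, uniformly in $\mathbf D$. If $F$ is complete, we can take $\varepsilon=0$ in Lemma 1, so that $a_0=0$.

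By (8),

$$z_i\le m(1-z_i)+(\mu-m)\,z(\mathcal N(i)).$$

Hence $z_i\le\nu b_l$ on $V_l$, where $\nu=\mu/(1+m)$, $b_0=1$, and $b_l=1-\delta a_l$ for $l\ge1$.

If $L=1$, then $1/2\le z(S)\le a_0+k\nu(1-\delta+\delta a_0)$. This gives the lower bound in (5).

Let $L\ge2$. Since $c_L\le1$, we may assume $k\nu\le1$ and apply Lemma 3. If $a_0=0$, the pair $(p,a-p)$ is admissible with cost at most $k\nu$, which proves (6).

For general $F$, suppose that $k\mu\to c<c_L$ along a sequence of dictionaries with $\mu\to0$. Pass to a subsequence on which $a$ and $p$ converge. We have $a_0,p_0\to0$ and $b_l\ge1/4$ throughout. The limit is therefore an admissible pair of cost at most $c$, a contradiction.

*Upper bound.* We may assume that $c_L$ is finite. Take an admissible pair. Replacing it by $(p+\theta q,(1-\theta)q)$ with $\theta>0$ small makes (4) strict and changes the cost arbitrarily little.

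Let $n=\lceil1/\mu\rceil+1$, and form classes of sizes $n_l=\lceil na_l/b_l\rceil$. Define $\Lambda$ by

$$\sum_l\frac{n_l}{\Lambda+\delta n_l}=1.$$

The left side is strictly decreasing in $\Lambda$ and increasing in each $n_l$. Without the rounding, the solution would be $\Lambda=n$, because $b_l+\delta a_l=1$. It follows that $\Lambda\ge n$ and $\Lambda/n\to1$.

Let $A$ be the symmetric matrix with zero diagonal, entries $1-\delta$ within classes, and entries $1$ between classes. Let $v$ take the value $1/(\Lambda+\delta n_l)$ on class $l$. Its entries sum to one, so for $i$ in class $l$,

$$(Av)_i=1-\delta n_lv_i-(1-\delta)v_i=\lambda v_i,\qquad\lambda=\Lambda-1+\delta\ge1/\mu.$$

Since $A$ is nonnegative and $v$ is positive, $\lambda$ is the largest eigenvalue of $A$. Thus $I-A/\lambda$ is the Gram matrix of a real dictionary $\mathbf D$, with $\mathbf Dv=0$ and $M(\mathbf D)\le\mu$. Example (a) gives $M_F(\mathbf D)\le(1-\delta)\mu$.

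Let $S$ contain $\lfloor np_l/b_l\rfloor$ indices of class $l$. Since $nv_i\to b_l$ on that class,

$$n^{\tau-1}\Big(\sum_Sv_i^\tau-\sum_{S^c}v_i^\tau\Big)\longrightarrow\sum_l(p_l-q_l)b_l^{\tau-1}>0.$$

So $k_\tau(\mathbf D)\le|S|$ for small $\mu$, and $\mu|S|$ tends to the cost of $(p,q)$. ∎

## 4. ARBITRARY DICTIONARIES

For a dictionary of coherence $M$, the theorem of [1, 5], extended to all $\tau$ in [11], states that

$$k_\tau(\mathbf D)\ge\frac{1+M}{2M}. \tag{9}$$

Regular simplices show that $M$ alone cannot give more (see [12]). We now use several of the numbers $M_r$ at once. Put

$$\Phi(p,q)=\sum_l(p_l+q_l)\big((1+\tau)p_l+(1-\tau)q_l\big).$$

Let $\gamma_r=\gamma_r(\tau)$ be the minimum of $\Phi$ over $p,q\in[0,\infty)^r$ with $\sum p_l=\sum q_l=1/2$. Then $1=\gamma_1>\gamma_2\ge\gamma_3\ge\cdots$, and $\gamma_r(0)=1/r$. Two applications of the Cauchy–Schwarz inequality give

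$$\gamma_r\ge\min_{p,q}\sum_l\big(\sqrt{1+\tau}\,p_l+\sqrt{1-\tau}\,q_l\big)^2\ge\frac{1+\sqrt{1-\tau^2}}{2r}. \tag{10}$$

For $\tau=1$ and $r\ge2$, $\Phi$ is affine in $q$. We may therefore take $q_1=1/2$, and then $p_2=\dots=p_r$. Minimizing $2p_1^2+p_1+2(1/2-p_1)^2/(r-1)$ over $0\le p_1\le1/2$ gives

$$\gamma_2(1)=\frac7{16},\qquad\gamma_r(1)=\frac1{2(r-1)}\quad(r\ge3). \tag{11}$$

The form $\Phi$ is the linearization of the program that defines $c_L$.

**Lemma 4** *Let $p,q\in[0,\infty)^L$ satisfy $\sum p_l=\sum q_l=1/2$, and suppose that $\eta=\delta\max_l(p_l+q_l)\le1/2$. Then, with an absolute implied constant,*

$$c_L(\tau,\delta)\le\tfrac12+\tfrac\delta2\,\Phi(p,q)+O(\eta^2).$$

*Proof.* Let $A=\sum p_lb_l^{\tau-1}$ and $B=\sum q_lb_l^{\tau-1}$. If $A\le B$, move the fraction $(B-A)/(2B)$ of $q$ to $p$. Otherwise move the fraction $(A-B)/(2A)$ of $p$ to $q$. The $b_l$ are unchanged, (4) becomes an equality, and the cost changes by $\frac12(B-A)(1+O(\eta))$. The claim follows from

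$$\sum_l\frac{p_l}{b_l}=\frac12+\delta\sum_la_lp_l+O(\eta^2),\qquad B-A=(1-\tau)\delta\sum_la_l(q_l-p_l)+O(\eta^2).\qquad∎$$

**Theorem 2** *For every dictionary with $M>0$, every $\tau\in[0,1]$ and every $R\ge1$,*

$$k_\tau(\mathbf D)\ge\frac{1+M_R}{2\overline M},\qquad\overline M=\sum_{r=1}^{R-1}(\gamma_r-\gamma_{r+1})M_r+\gamma_RM_R. \tag{12}$$

*The weights are optimal in the following sense. Suppose that $w_1,\dots,w_R\ge0$ sum to one, and that $2k_\tau\sum_rw_rM_r\ge1$ for all redundant real dictionaries. Then $\sum_rw_rM_r\ge\overline M$ for every dictionary.*

*Proof.* Take a witness. For $2\le r\le R$, Lemma 1 with $\varepsilon=0$, applied to $\Gamma(M_r)$, partitions $V$ into $r$ classes. Let $a^{(r)}(i)$ be the weight of the class containing $i$. For $i\ne j$,

$$W_{ij}\le M_R+\sum_{r=2}^R(M_{r-1}-M_r)\,\mathbf 1[W_{ij}>M_r].$$

Substituting in (8) gives

$$(1+M_R)z_i\le M-\sum_{r=2}^R(M_{r-1}-M_r)\,a^{(r)}(i). \tag{13}$$

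Let $P=z(S)\ge1/2$ and $Q=1-P$. Write $z_i=p_i+q_i$, with $p_i=z_i/(2P)$ on $S$ and $p_i=0$ elsewhere. Both parts are nonnegative and sum to $1/2$. The numbers $\omega_i=(1+\tau)p_i+(1-\tau)q_i$ sum to one, and grouping by classes shows that $\sum_i\omega_ia^{(r)}(i)\ge\gamma_r$. Averaging (13) with these weights yields

$$(1+M_R)\sum_i\omega_iz_i\le M-\sum_{r=2}^R\gamma_r(M_{r-1}-M_r)=\overline M.$$

It remains to show that $\sum_i\omega_iz_i\ge1/(2k)$. On $S$ we have $\omega_i=(1+\tau Q/P)z_i$, so Cauchy–Schwarz gives

$$\sum_S\omega_iz_i\ge\frac{P^2+\tau PQ}{k}.$$

Off $S$ we have $\omega_i=(1-\tau)z_i$. With $\theta=Q/k$, the weighted arithmetic–geometric mean inequality gives

$$(1-\tau)z_i^2\ge(2-\tau)\theta z_i-\theta^{2-\tau}z_i^\tau.$$

By (7) and concavity, $\sum_{V\setminus S}z_i^\tau\le k^{1-\tau}P^\tau$. Since $Q^{1-\tau}P^\tau\le(1-\tau)Q+\tau P$, it follows that

$$\sum_{V\setminus S}\omega_iz_i\ge\frac{(2-\tau)Q^2-Q^{2-\tau}P^\tau}{k}\ge\frac{Q^2-\tau PQ}{k}.$$

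The two contributions add up to at least $(P^2+Q^2)/k\ge1/(2k)$. This proves (12).

For optimality, put $T_L=\sum_{r\ge L}w_r$ for $2\le L\le R$. The real dictionaries constructed in Theorem 1 for $F=\mathsf K_{L+1}$ have $\sum_rw_rM_r\le\mu(1-\delta T_L)$. Hence

$$2c_L(\tau,\delta)(1-\delta T_L)\ge1.$$

Comparison with Lemma 4 as $\delta\to0$ gives $T_L\le\gamma_L$. Therefore

$$\sum_rw_rM_r=M-\sum_{L=2}^RT_L(M_{L-1}-M_L)\ge\overline M.\qquad∎$$

The same argument, applied to the weights in (12), shows that for $L\ge2$,

$$c_L(\tau,\delta)\ge\frac1{2(1-\delta\gamma_L(\tau))}. \tag{14}$$

The case $R=1$ of (12) is exactly (9). For $\tau=0$, the bound also follows by applying the Motzkin–Straus inequality [13] to each $\Gamma(M_r)$; see [14] for the signed form of that inequality. The substance of the theorem is thus the range $\tau>0$. For Basis Pursuit and large $R$, the average is

$$\overline M=\frac9{16}M+\frac3{16}M_2+\sum_{r\ge3}\frac{M_r}{2r(r-1)}.$$

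Forbidding a complete graph on three or more vertices gains at most a constant factor over (9). By Theorem 1, forbidding a bipartite graph gains an unbounded factor. For the complete bipartite graph $\mathsf K_{2,t+1}$ we can determine the gain, using the pair count of Kővári, Sós and Turán [15].

**Theorem 3** *Let $t\ge1$, $F=\mathsf K_{2,t+1}$, $\tau\in[0,1]$ and $\mu>0$. If $M(\mathbf D)\le\mu$ and $M_F(\mathbf D)=0$, then*

$$k_\tau(\mathbf D)\ge\frac{1-6\mu}{2t\mu^2(1+2\sqrt\mu)}. \tag{15}$$

*For fixed $t$, we have $k_\tau^*(F;\mu,0)=(1+o(1))/(2t\mu^2)$ as $\mu\to0$.*

*Proof.* Take a witness. In $\Gamma(0)$, any two vertices have at most $t$ common neighbours, and $z_i\le\mu\,z(\mathcal N(i))$ for every $i$. Hence, for $j\in\mathcal N(i)$,

$$z_j\le\min(z_j,\mu z_i)+\mu\,z(\mathcal N(j)\setminus\{i\}).$$

When we sum over $j\in\mathcal N(i)$, the last term counts each vertex at most $t$ times. Thus

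$$z_i\le t\mu^2+\mu\sum_{j\in\mathcal N(i)}\min(z_j,\mu z_i). \tag{16}$$

Let $T\subset V$ be a set on which $z_i\le\theta$. Put $d_j=|\mathcal N(j)\cap T|$ and $\zeta_j=\min(z_j,\mu\theta)$. Then

$$\sum_j\zeta_j\le1,\qquad\sum_j\zeta_j^2\le\mu\theta,\qquad\sum_j(d_j-1)_+^2\le\sum_jd_j(d_j-1)\le t|T|^2.$$

Cauchy–Schwarz gives $\sum_j\zeta_jd_j\le1+\sqrt{t\mu\theta}\,|T|$. Summing (16) over $T$, we obtain

$$z(T)\le\mu+\big(t\mu^2+\mu\sqrt{t\mu\theta}\big)|T|. \tag{17}$$

Let $B=\{i:z_i>4t\mu^2\}$. By (8) we may use (17) with $T=B$ and $\theta=\mu$. This gives $z(B)\le\mu+2t\mu^2|B|\le\mu+z(B)/2$, so $z(B)\le2\mu$. Now use (17) with $T=S\setminus B$ and $\theta=4t\mu^2$:

$$\tfrac12\le z(S)\le3\mu+t\mu^2(1+2\sqrt\mu)\,k.$$

This is (15).

For the upper bound, Füredi [16] proved that there are $F$-free graphs on $n$ vertices with $(\frac12+o(1))\sqrt t\,n^{3/2}$ edges. Fix $\varepsilon>0$ and take $n=\lceil(1+\varepsilon)/(t\mu^2)\rceil$. The largest eigenvalue $\lambda$ of the adjacency matrix $A$ is at least the average degree, which exceeds $1/\mu$ for small $\mu$. The singular matrix $I-A/\lambda$ is then the Gram matrix of a dictionary with $M\le\mu$, $M_F=0$ and $k_\tau\le\lceil n/2\rceil$. ∎

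In this class, the worst-case $\ell^0$ and $\ell^1$ thresholds agree to first order.

## 5. UNIONS OF BASES

For a union of $L\ge2$ orthonormal bases, Gribonval and Nielsen [1, 2] proved

$$k_0\ge\frac{L}{2(L-1)M},\qquad k_1\ge\Big(\sqrt2-1+\frac1{2(L-1)}\Big)\frac1M. \tag{18}$$

The case $L=2$ is due to Elad and Bruckstein [4], and Feuer and Nemirovski [17] showed that its $\ell^1$ constant is optimal. The spark bound behind the first inequality is attained for $L=2^s+1$ by constructions of Shen, Yu, Shen and Li [18] and of Zhang and Ge [19]. Recovery algorithms in such unions are studied further in [20, 21]. For $0<\tau<1$, the $\ell^1$ guarantee carries over by [11].

To compare these results with ours, we first evaluate $c_L$ at the endpoints.

**Lemma 5** *For $L\ge2$ and $0<\delta\le1$,*

$$c_L(0,\delta)=\frac L{2(L-\delta)},\qquad c_L(1,\delta)=\begin{cases}\dfrac{2\sqrt{4-2\delta}-4+3\delta}{2\delta(2-\delta)},&L=2,\\[3mm]\dfrac{L-1}{2L-2-\delta},&L\ge3.\end{cases}$$

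*Proof.* For $\tau=0$, the bound (14) is attained at $p_l=q_l=1/(2L)$. For $\tau=1$ and $L\ge3$, by (11) it is attained at $q_1=1/2$ and $p_2=\dots=p_L=1/(2(L-1))$.

Let $\tau=1$ and $L=2$, with $a_1\le a_2$. Condition (4) says $p_1+p_2\ge1/2$. Since $b_1\ge b_2$, the cheapest choice is $p_1=a_1$ and $p_2=1/2-a_1$. Its cost is

$$\frac1\delta\Big(\frac1{b_1}+\frac{1-\delta/2}{b_2}-2\Big),\qquad\text{where } b_1+b_2=2-\delta.$$

By Cauchy–Schwarz, this is least when $b_2/b_1=\sqrt{1-\delta/2}$. That ratio lies in the available range $(1-\delta,1]$, and substitution gives the formula. ∎

**Theorem 4** *Let $L\ge2$ and $\tau\in[0,1]$. Every union of $L$ orthonormal bases satisfies*

$$k_\tau(\mathbf D)\ge c_L(\tau,1)/M(\mathbf D),$$

*and no larger constant is valid for all such unions in all dimensions. Moreover,*

$$c_2(\tau,1)=\min_{r\ge1}\Big(\frac1r+\frac{r-r^{\tau-1}}2\Big), \tag{19}$$

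$$c_L(\tau,1)\ge\frac{L}{2L-1-\sqrt{1-\tau^2}}, \tag{20}$$

*and, for fixed $\tau$ as $L\to\infty$,*

$$c_L(\tau,1)=\frac12+\frac{1+\sqrt{1-\tau^2}}{4L}+O(L^{-2}). \tag{21}$$

*Proof.* Since $M_L=0$, the lower bound is (6).

For sharpness, take the dictionary constructed in Theorem 1 with $\delta=1$. Its $K$ atoms form $L$ orthonormal classes. Embed them in $\mathbb R^N$ and complete each class, independently, with a uniformly random orthonormal basis of its orthogonal complement.

Each new atom is uniform on the unit sphere of a subspace of dimension at least $N-K$, and is independent of the other bases. By the spherical cap bound, its inner product with a given atom of another basis exceeds $\mu$ in modulus with probability at most $2e^{-(N-K)\mu^2/2}$. There are fewer than $(LN)^2$ pairs, so for large $N$ some completion has coherence at most $\mu$. Adding atoms cannot increase $k_\tau$, which proves sharpness.

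For (19), let $r=a_2/a_1\ge1$ and $\sigma_l=p_l/b_l$. We must minimize $\sigma_1+\sigma_2$ subject to

$$0\le\sigma_1\le1/r,\qquad0\le\sigma_2\le r,\qquad(2\sigma_1-1/r)r^\tau+2\sigma_2-r\ge0.$$

Since $r^\tau\ge1$ and $r^{\tau-1}\le r$, an optimal choice is $\sigma_1=1/r$ and $\sigma_2=(r-r^{\tau-1})/2$.

Inequality (20) follows from (10) and (14), and gives the lower bound in (21). For $\tau=1$, the upper bound follows from Lemma 5. For $\tau<1$, write $L=i+j$ with

$$i=\frac{\sqrt{1+\tau}}{\sqrt{1+\tau}+\sqrt{1-\tau}}\,L+O(1).$$

Spread $p$ evenly over $i$ indices and $q$ evenly over the other $j$, each with total $1/2$. Then

$$\Phi(p,q)=\frac{1+\tau}{4i}+\frac{1-\tau}{4j}=\frac{1+\sqrt{1-\tau^2}}{2L}+O(L^{-2}),$$

and Lemma 4 applies with $\eta=O(1/L)$. ∎

For two bases and $\tau=1/2$, the sharp constant is about $0.977$, compared with the $0.914$ inherited from $\ell^1$. For three bases and $\tau=1/2$, (20) gives more than $0.725$, compared with about $0.664$ from (18). The function in (19) has value $1$ and derivative $-\tau/2$ at $r=1$. For two bases, the gap to the $\ell^0$ constant therefore persists for every $\tau>0$.

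For dictionaries that split into $L$ families, the lower bounds at the endpoints are essentially known:

* The value $c_L(0,\delta)$ appears in [7, Th. 2].
* The value $c_L(1,1)=(L-1)/(2L-3)$, for $L\ge3$, exceeds the constant in (18), but is implicit in the support-dependent condition of [1, Th. 3].
* With $L=2$ and $\tau=1$, (6) is exactly the main case of the threshold of Kuppinger, Durisi and Bölcskei [6, Cor. 4], who assume two families of coherence at most $m$.

Theorem 1 shows that these constants are optimal and that they need only $M_L\le m$. They even survive, asymptotically, under the hypothesis $M_F\le m$ for any fixed $F$ of chromatic number $L+1$. This covers example (c), where the given families need not have smaller coherence than the whole dictionary. Example (b) has the following consequence.

**Corollary 1** *Every real dictionary with nonnegative inner products and $M>0$ satisfies $k_\tau\ge c_2(\tau,1)/M$. In particular, $k_1\ge(\sqrt2-1/2)/M$. These constants are optimal for this class.*

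*Proof.* We have $M_2=0$, so (6) applies. For optimality, change the sign of one class in the construction of Theorem 1 with $L=2$ and $\delta=1$. ∎

For the narrower class of binary matrices with constant column weight, the spark bound $Z\ge2/M$ was obtained in [22].

## 6. CONCLUSION

The improved sparsity thresholds of unions of $L$ bases come from a local property: some graph of chromatic number $L+1$ is absent from the pattern of obtuse pairs. For each fixed forbidden graph and each $\tau\in[0,1]$, we have found the exact worst-case coefficient of $1/\mu$. It is finite precisely when the graph is not bipartite.

Our sharpness statements are asymptotic in the coherence and allow any dimension. The extremal unions built here are not perfectly incoherent, and we do not know whether $c_L(\tau,1)$ remains optimal for $0<\tau<1$ under the extra constraint $M=1/\sqrt N$. Among bipartite graphs, we have determined the leading term only for $\mathsf K_{2,t+1}$.
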